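# On the Depth Gap Between Selective State-Space Layers and Linear Attention: A Reversibility Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Selective state-space (S6) layers and linear attention both summarize a sequence in a state of fixed size, but only S6 lets the input rescale that state. By comparing polynomial degrees, Cohen-Karlik et al. (2025) showed that linear attention needs $\Omega(\log L)$ layers to express one polynomial S6 channel on sequences of length $L$. We show that at fixed width the true cost is exponentially larger. For every selective channel with scalar state, the optimal depth of a linear transformer with hidden dimension $N\ge 11$ is $\Theta(L/N^2+\log L)$. With short convolutions it is $\Theta(\sqrt L/N+\log L)$. The underlying bound on the total state holds at infinite precision and on every open set of inputs. It allows multiple heads, bidirectional attention, fixed decay, and token-wise networks of any size built from semialgebraic operations and exponentials. At finite precision, we determine the best accuracy of causal linear attention on the Count in Row task up to a logarithmic factor.

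## 1 Introduction

The quadratic cost of softmax attention has renewed interest in recurrent sequence models. Two prominent families are linear attention (Katharopoulos et al., 2020) and Mamba (Gu & Dao, 2023). A linear attention layer adds an outer product to its state at each step. The S6 layer of Mamba does the same after multiplying the state by an input-dependent gate. Since the two updates are so close (Dao & Gu, 2024), it is natural to ask how many attention layers one gate is worth.

Cohen-Karlik et al. (2025) gave a quantitative answer for a polynomial variant of S6. One channel has degree at least $L+2$, while an attention layer at most triples the degree, so $\Omega(\log L)$ layers are needed. A degree argument cannot give more. Usual memory arguments do not help either, because the channel itself remembers only one number.

We use a different property: the state update of a stack of linear attention layers can be run backwards. We prove that a stack that imitates a selective gate must therefore keep the whole input in its state.

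**Our main contributions** are the following. (i) We strengthen the separation in Theorem 1 of Cohen-Karlik et al. from $\Omega(\log L)$ to the tight order $\Theta(L/N^2+\log L)$, for every selective channel with scalar state. (ii) For a much wider class of causal networks, we prove that the total state must have dimension at least $L-1$, which is exactly optimal. Bidirectional attention saves at most a factor of two. (iii) We show that short convolutions reduce the optimal depth to $\Theta(\sqrt L/N+\log L)$. (iv) At logarithmic precision, we prove that the best accuracy on Count in Row with total state $M\le L$ is $\sqrt{M/L}$, up to a factor $O(\sqrt{\log L})$.

## 2 Related Work

State-space models have been studied through circuit complexity (Merrill et al., 2024), formal languages (Sarrof et al., 2024) and rough paths (Cirone et al., 2024). Ali et al. (2024) introduced Count in Row to separate one S6 channel from one attention head. The closest work is Cohen-Karlik et al. (2025), whose model and question we adopt. Later lower bounds for deep linear attention over the reals also use degree growth (Arda et al., 2026; Roy & Karmakar, 2026). The memory lower bounds of Jelassi et al. (2024), Ye et al. (2026) and Zubić et al. (2026) apply to gated and ungated recurrences alike, so they do not separate the two. We know of no published superlogarithmic depth bound for expressing an S6 channel by linear attention.

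Several of our tools are borrowed. That reversibility forces linear memory is known for quantum finite automata (Nayak, 1999; Ambainis et al., 2002), and our finite-precision proof adapts Nayak's entropy argument. Measuring real-valued information by dimension goes back at least to Abelson (1980), and Wagstaff et al. (2019) bound the latent dimension of a single sum-pooling layer. Lemma 5 is a classical type of argument from Liouville's theory of integration (Kolchin, 1968; Rosenlicht, 1972). We handle exponentials with the theorem of Ax (1971). Our exact constructions use the tree of a parallel scan (Blelloch, 1990).

## 3 Background

**Notations.** The input is a scalar sequence $x=(x_1,\dots,x_L)$ with $L\ge2$. A model returns one number, read at position $L$. We write $e_i$ for a standard basis vector and $\odot$ for the entrywise product.

**S6.** A channel computes $h_t=\bar A_th_{t-1}+\bar B_tx_t$ and $y_t=C_th_t$ from $h_0=0$, where $\bar A_t,\bar B_t,C_t$ depend on $x_t$.

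**Linear transformer.** A linear transformer of hidden dimension $N$ embeds $x_t$ linearly as $u_t\in\mathbb R^N$. Each of its $K$ layers adds its own learnable positional encoding (PE), and then applies one causal attention head and a gated feed-forward map:

$$u_t\leftarrow u_t+\sum_{s\le t}\langle W_Qu_t,W_Ku_s\rangle W_Vu_s,\qquad u_t\leftarrow u_t+W_3(W_1u_t\odot W_2u_t).\tag{1}$$

All matrices are $N\times N$, and the output is a linear function of the final $u_L$. The state of a layer is the matrix $\sum_{s\le t}(W_Vu_s)(W_Ku_s)^\top$, which has $N^2$ entries. In the variant with *convolutions of width $w$*, each layer also applies $u_t\leftarrow u_t+\sum_{j=1}^{w-1}T_ju_{t-j}$ before attention, with zero padding.

## 4 Theoretical Results

Sec. 4.1 fixes the models. Sec. 4.2 treats exact representation, and Sec. 4.3 treats approximation at finite precision.

### 4.1 Model Simplifications

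We use the polynomial S6 variant of Cohen-Karlik et al., in which $\bar A_t=p_A(S_\Delta x_t)$ for a polynomial $p_A$, $\bar B_t=S_Bx_t$ and $C_t=S_Cx_t$. With scalar state it reads

$$h_t=a(x_t)\,h_{t-1}+b\,x_t^2,\qquad f(x)=c\,x_L\,h_L,\tag{2}$$

where $a$ is a real polynomial and $b,c\in\mathbb R$. We call the channel *selective* if $a$ is nonconstant and $bc\neq0$.

On the attention side, our main lower bound covers far more than Eq. 1. A function is *semialgebraic* if its graph is a Boolean combination of polynomial sign conditions. A map is *admissible* if it is computed by a finite circuit, of any size, whose gates are semialgebraic functions or $\exp$. Examples are polynomials, division, ReLU, ELU, SiLU, softmax and layer normalization.

**Definition 1.** An *additive layer* with state size $m$ and window $w$ maps a vector sequence $(u_t)$ to $(u'_t)$ by

$$S_t=S_{t-1}+W_t(\bar u_t)\in\mathbb R^m,\qquad u'_t=O_t(\bar u_t,S_t),\qquad \bar u_t=(u_{t-w+1},\dots,u_t).$$

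Here $S_t=0$ and $u_t=0$ for $t\le 0$. The *write* $W_t$ and the output map $O_t$ are admissible and may depend arbitrarily on $t$. In a *non-causal* layer, $O_t$ also receives $S_L$.

An *additive network* is a stack of such layers with input $x$. Its *total state* is $M=\sum_\ell m_\ell$, and $M'$ is the same sum over the non-causal layers only. Its *reach* is $R=\sum_\ell(w_\ell-1)$.

This definition includes:

- multi-head linear attention with admissible feature maps and normalization, together with any PE and admissible feed-forward blocks and output gates;
- attention whose scores pass through a polynomial of degree $P$, with at most $(N+1)\binom{N+P}{P}$ state coordinates per head;
- updates $S_t=\Lambda_tS_{t-1}+W_t(\bar u_t)$ with invertible, input-independent $\Lambda_t$, as in RetNet (Sun et al., 2023) and non-selective SSMs, by storing $(\Lambda_t\cdots\Lambda_1)^{-1}S_t$;
- short convolutions and sliding-window softmax attention, through $w$.

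### 4.2 Expressivity

Thm. 1 determines the depth gap for linear transformers. Thm. 2 shows that its cause persists in every additive network.

**Theorem 1.** *Let $f$ be a selective channel and let $N\ge11$. The least depth of a linear transformer of hidden dimension $N$ that computes $f$ is*

$$\Theta\!\left(\frac{L}{N^2}+\log L\right),$$

*with constants that depend only on $\deg a$.*

Thus the gap is linear in $L$ at fixed width, and the logarithmic bound is tight only when $N=\Omega(\sqrt{L/\log L})$. The theorem combines two lemmas.

**Lemma 1.** *A linear transformer of any hidden dimension $N$ that agrees with a selective channel on a nonempty open set has depth $K\ge\max\{(L-1)/N^2,\ \log_6(L+2)\}$.*

**Lemma 2.** *For $N\ge11$, every channel of the form (2) is computed by a linear transformer of depth $O(L/N^2+\log L+\deg a)$. With convolutions of width two, depth $O(\sqrt L/N+\log L+\deg a)$ suffices.*

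Both are proved in Appendix A. Here we prove the new bound of Lemma 1 in a special case that shows the mechanism.

*Proof of $KN^2\ge L-1$ for $a(x)=x$ and $b=c=1$.* The transformer and $f$ are polynomials, so they agree everywhere.

**Attention as a reversible system.** Let $s_t\in\mathbb R^{KN^2}$ collect the states of all layers, and write $s_t=g_{t,x_t}(s_{t-1})$. The write of a layer depends only on $x_t$ and on the states of lower layers. Given $x_t$ and $s_t$, we can therefore subtract the writes one layer at a time. So $g_{t,x_t}$ is a polynomial bijection with a polynomial inverse.

**S6 as an irreversible system.** Let $t<L$. Completing a prefix of length $t$ with ones gives the output $h_t+L-t$. Hence $h_t=H_t(s_t)$ for some polynomial $H_t$. The input $x_t=0$ forces $h_t=0$, while the all-ones prefix gives $h_t=t$.

**Counting dimensions.** Let $V_t$ be the Zariski closure of the set of states reachable at time $t$. It is irreducible, being the closure of a polynomial image of $\mathbb R^t$. The set $g_{t,0}(V_{t-1})$ lies in $V_t\cap\{H_t=0\}$, which is a proper closed subset of $V_t$. Thus $\dim V_t\ge\dim V_{t-1}+1$, and $KN^2\ge\dim V_{L-1}\ge L-1$. ∎

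**Sharpening the Expressivity Gap.** This argument needs a gate that vanishes, polynomial maps, and causality. The next theorem needs none of them. In particular, it applies on input regions where every gate lies in $(0.99,1)$, so that the channel never overwrites its state.

**Theorem 2.** *If an additive network agrees with a selective channel on a nonempty open subset of $\mathbb R^L$, then*

$$M+M'\ \ge\ \left\lfloor\frac{L-1}{R+1}\right\rfloor .$$

For causal networks with $R=0$ this gives $M\ge L-1$, which is attained by storing $x_1,\dots,x_{L-1}$. With non-causal layers it gives $M\ge(L-1)/2$. In both cases, layers of bounded state size must be stacked $\Omega(L)$ times. This includes the attention with polynomial activations in Theorem 1 of Cohen-Karlik et al. The dependence on $R$ also gives the right order of depth.

**Corollary 1.** *Fix $w\ge2$ and a selective channel. For $N\ge11$, the least depth of a linear transformer with convolutions of width $w$ that computes it is $\Theta(\sqrt L/N+\log L)$.*

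The proof of Thm. 2 views activations as elements of a field of functions. For fields $k\subseteq\mathbb F$ of characteristic zero and $T\subseteq\mathbb F$, let $\operatorname{cl}(T)$ be the field of elements of $\mathbb F$ that are algebraic over $k(T)$. Informally, these are the quantities that $T$ determines. The central step concerns one update $s\to s'$ on a token $z$. Dots denote derivatives of polynomials.

**Lemma 3.** *Let $z,h,h'\in\mathbb F$ and $s,s'\in\mathbb F^M$ satisfy:*

1. *$s'_j-s_j\in\operatorname{cl}(z,s_1,\dots,s_{j-1})$ for every $j$;*
2. *$h\in\operatorname{cl}(s)$ and $h'\in\operatorname{cl}(s')$;*
3. *$h'=A(z)h+B(z)$, where $A,B$ are polynomials over $k$, $A$ is nonconstant, and $\dot A(z)h+\dot B(z)\ne0$.*

*Then $z\in\operatorname{cl}(s)$ or $z\in\operatorname{cl}(s')$.*

So a token that is new to the state must be stored in it. The proof is in the appendix, and it rests on two observations.

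**(i) A token that is not stored generates a flow.** Undo the update with the token $z$, and redo it with a slightly different token. Since the update is triangular, the resulting flow is solved by repeated integration of algebraic expressions.

**(ii) The gate makes this flow exponential.** Along the flow, $h'$ obeys a linear differential equation with rate $\dot A(z)/A(z)\neq0$. Integration and algebraic operations cannot produce an exponential.

### 4.3 Approximation

Exact bounds say nothing about models that make errors. We address this on the Count in Row task, which Cohen-Karlik et al. use in their experiments. The label of $x\in\{0,1\}^L$ is the length of its final run of ones. Eq. 2 computes it with $a(x)=x$ and $b=c=1$. We draw the label uniformly from $\{0,\dots,L\}$, and then draw $x$ uniformly among the sequences with that label.

We say that a network has *$p$-bit writes* if each coordinate of each layer's write takes values in an arithmetic progression of length $2^p$ that does not depend on $t$. Writes are summed exactly, as in fixed-point arithmetic.

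**Theorem 3.** *Consider causal additive networks with $R=0$, total state $1\le M\le L$ and $p$-bit writes, $p\geq 1$, in which $W_t$ and $O_t$ may be arbitrary functions. The best accuracy of such a network on Count in Row satisfies*

$$\frac14\sqrt{\frac ML}\ \le\ \mathrm{acc}\ \le\ \frac2L+\sqrt{\frac{2M\ln(2^pL)}{L}}.$$

The proof is in Appendix A.2. For $p=O(\log L)$ and state $N^2$ per layer, any fixed positive accuracy requires $\Omega(L/(N^2\log L))$ layers.

## 5 Discussion

**Transformers Without Softmax.** At fixed width, one S6 channel costs $\Theta(L)$ layers of linear attention, and fixed invertible decay does not reduce this. Short convolutions lower the cost to $\Theta(\sqrt L)$. If the state may be reset at prescribed positions, each round in the proof of Lemma 2 can reuse one cell, and the cost falls to $\Theta(\log L)$. The degree argument thus measures the part of the gap that remains once the model can erase its state.

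**Transformers With Softmax.** Cohen-Karlik et al. argue informally that their logarithmic bound should extend to softmax. Our treatment of exponentials proves this for exact representation. Roheda et al. (2026, Lemma 5) showed that a single softmax attention layer can equal a polynomial only if it is affine. The following holds at every depth.

**Proposition 1.** *Consider a softmax transformer with $K$ layers, any width and number of heads, additive PE, and no normalization layers. Let its feed-forward maps be $W_3(\phi(W_1u+b_1)\odot(W_2u+b_2))$, with $\phi$ the identity, ReLU or SiLU. If it agrees with a polynomial on a nonempty open set, that polynomial has degree at most $2^K$. In particular, a selective channel requires $K\ge\log_2(L+2)$.*

**Interpretation and Intuition.** In a causal additive network, a layer writes without seeing its own state. It cannot remove an intermediate result unless lower layers still hold the data that produced it. Each multiplication by a gate therefore uses up a state coordinate, whereas S6 multiplies in place.

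## 6 Conclusions

We determined, up to constant factors, the depth that a linear transformer needs to express a selective channel. At fixed width it is linear in the sequence length, exponentially above the earlier bound. The cause is the reversibility of additive updates, which also limits accuracy at finite precision. Appendix B states what the results do not cover.

## A Proofs

### A.1 Expressivity

We first show that the values of exponential gates can be treated as constants. We use the following result.

**Ax's theorem** (Ax, 1971, Thm. 3). *Let $\mathbb F$ be a field of characteristic zero with derivations $\partial_1,\dots,\partial_L$, and let $C$ be their common field of constants. Let $y_1,\dots,y_n\in\mathbb F$ be $\mathbb Q$-linearly independent modulo $C$, and let $\theta_1,\dots,\theta_n\in\mathbb F^\times$ satisfy $\partial_j\theta_i=\theta_i\,\partial_jy_i$ for all $i,j$. Then $\operatorname{trdeg}_C C(y,\theta)\ge n+\operatorname{rank}(\partial_jy_i)$.*

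**Lemma 4.** *Consider a circuit on $\mathbb R^L$ with semialgebraic and exponential gates. Every nonempty open set on which it is defined contains a ball $U$ on which all gate values are analytic. Let $\mathbb F$ be the fraction field of the real analytic functions on $U$, and let $k_0\subseteq\mathbb F$ be generated over $\mathbb R$ by the values of the exponential gates. Then:*

*(a) the value of a semialgebraic gate with arguments $u$ is algebraic over $\mathbb R(u)$;*

*(b) $x_1,\dots,x_L$ are algebraically independent over $k_0$.*

*Proof.* We process the gates in order and shrink the ball as needed. Exponential gates preserve analyticity. Consider a semialgebraic gate $F$ with analytic arguments $u$, whose graph is described by the signs of polynomials $P_i(u,Y)$.

For each $x$, exactly one $Y$ satisfies this description. So the signs are not locally constant in $Y$ at $F(u(x))$, and this value is a root of some $P_i(u(x),\cdot)$ that is not identically zero. Let $P$ be the product of those $P_i(u,Y)$ that are nonzero in $\mathbb R(u)[Y]$. Then $P$ vanishes at $Y=F(u(x))$ for all $x$.

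Shrink the ball to avoid the zeros of the leading coefficient of $P$, and of the denominators and discriminant of its squarefree part. By the implicit function theorem, on a smaller ball the real roots of $P$ are analytic functions $r_j(x)$. Shrink again so that every $P_i(u(x),r_j(x))$ has constant sign. Then $F(u)$ equals the same $r_j$ throughout the ball. This proves analyticity and (a).

For (b), choose among the arguments of the exponential gates a maximal family $v_1,\dots,v_r$ that is $\mathbb Q$-linearly independent modulo $\mathbb R$. Every other argument is a rational combination of these plus a constant. Hence $k_0$ is algebraic over $\mathbb R(e^{v_1},\dots,e^{v_r})$, and $\operatorname{trdeg}_{\mathbb R}k_0\le r$. By (a), every gate value is algebraic over $k_0(x)$.

Choose reals $\gamma_1,\dots,\gamma_L$ in turn so that $v_1,\dots,v_r,\gamma_1x_1,\dots,\gamma_Lx_L$ remain independent modulo $\mathbb R$. At each step only countably many values are excluded, including zero. The Jacobian of this family has rank $L$, so Ax's theorem gives

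$$r+2L\ \le\ \operatorname{trdeg}_{\mathbb R}k_0(x,e^{\gamma_1x_1},\dots,e^{\gamma_Lx_L})\ \le\ r+\operatorname{trdeg}_{k_0}k_0(x)+L .$$

Thus $\operatorname{trdeg}_{k_0}k_0(x)=L$. ∎

We use the following standard facts about characteristic zero. A derivation extends uniquely to any algebraic extension. If it maps a subfield into itself, or to zero, it does the same to every algebraic extension of that subfield.

**Lemma 5.** *Let $F_0\subseteq\dots\subseteq F_M$ be fields of characteristic zero, and let $\delta$ be a derivation of $F_M$ that vanishes on $F_0$. Suppose that each $F_j$ is an algebraic extension of $F_{j-1}(s_j)$, where $\delta s_j\in F_{j-1}$. If $\delta E=\alpha E$ with $E\in F_M^\times$ and $\alpha\in F_0$, then $\alpha=0$.*

*Proof.* By induction, $\delta$ preserves each $F_{j-1}(s_j)$ and each $F_j$. We show by downward induction on $j$ that some $E_j\in F_j^\times$ satisfies $\delta E_j=n_j\alpha E_j$ for an integer $n_j\ge1$. The case $j=M$ is given, and the case $j=0$ yields $\alpha=0$.

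Given $E_j$, let $F=F_{j-1}$ if $s_j$ is algebraic over $F_{j-1}$, and let $F=F_{j-1}(s_j)$ otherwise. Let $\sum_{i=0}^\nu c_iY^i$ be the monic minimal polynomial of $E_j$ over $F$, so $c_0\ne0$. Differentiating gives

$$\sum_i(\delta c_i+i\,n_j\alpha\, c_i)E_j^i=0 .$$

By minimality, this polynomial is $\nu n_j\alpha$ times the minimal polynomial. Hence $\delta c_0=\nu n_j\alpha\, c_0$. If $F=F_{j-1}$, take $E_{j-1}=c_0$.

Otherwise write $c_0=eP/Q$, with $e\in F_{j-1}^\times$ and monic $P,Q\in F_{j-1}[s_j]$. Since $\delta s_j\in F_{j-1}$, we have $\deg\delta P<\deg P$ and $\deg\delta Q<\deg Q$. In the identity

$$\nu n_j\alpha-\frac{\delta e}{e}=\frac{\delta P}{P}-\frac{\delta Q}{Q},$$

the left side lies in $F_{j-1}$, and the right side is a rational function of $s_j$ that vanishes at infinity. Both sides are therefore zero, and we take $E_{j-1}=e$. ∎

**Proof of Lemma 3.** Put $F_j=\operatorname{cl}(z,s_{\le j})$. Condition 1 and induction give

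$$F_j=\operatorname{cl}(z,s'_{\le j}).\tag{3}$$

Suppose that $z$ is transcendental over both $k(s)$ and $k(s')$. Then $F_M$ has derivations $\partial$ and $\partial'$ with $\partial z=\partial'z=1$, where $\partial$ vanishes on $\operatorname{cl}(s)$ and $\partial'$ vanishes on $\operatorname{cl}(s')$. The first preserves $k(z,s_{\le j})$ and the second preserves $k(z,s'_{\le j})$. So both preserve every $F_j$.

Let $\delta=\partial-\partial'$. It vanishes on $k(z)$, and hence on $F_0$. Also

$$\delta s_j=-\partial's_j=\partial'(s'_j-s_j)\in F_{j-1}.$$

By conditions 2 and 3, the element $E=\delta h'=\partial h'=\dot A(z)h+\dot B(z)$ is nonzero. Put $\alpha=\dot A(z)/A(z)$. This is a nonzero element of $F_0$, because $A$ is nonconstant and $z$ is transcendental over $k$. Now $E=\alpha\,(h'-B(z))+\dot B(z)$, so $\delta E=\alpha\,\delta h'=\alpha E$. This contradicts Lemma 5. ∎

**Proof of Theorem 2.** Apply Lemma 4 to the whole network, inside the open set where it equals $f$. Let $n=\lfloor(L-1)/(R+1)\rfloor$, and define the *cuts* $t_i=i(R+1)<L$ for $0\le i\le n$. We *mark* the inputs $z_i=x_{t_{i-1}+1}$ for $1\le i\le n$.

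Let $k$ be generated by $k_0$ and all unmarked inputs. By Lemma 4, the $z_i$ are algebraically independent over $k$, and the value of each $W_t$ and $O_t$ lies in the closure of its arguments. Membership of a vector in a field is meant coordinatewise. Write $d(X\mid C)$ for the transcendence degree of $k(C,X)$ over $k(C)$. It does not increase when $C$ grows, and $d(X,Y\mid C)=d(X\mid C)+d(Y\mid C,X)$.

Let $u^\ell_t$ be the input of layer $\ell$ at position $t$, so that $u_L^{K+1}=f$ for a network with $K$ layers. Let $\sigma_i^\ell=S^\ell_{t_i}$ be the state at cut $i$, so $\sigma_0=0$. Let $G^\ell=S_L^\ell$ if layer $\ell$ is non-causal, and let $G^\ell$ be empty otherwise. Dropping the superscript collects all layers.

**Step 1: What crosses a cut.** Fix $i$. Let $Z_{i,t}$ be the set of marked inputs at positions in $(t_i,t]$, which is empty if $t\le t_i$. Let $R_\ell=\sum_{j\le\ell}(w_j-1)$. We claim that

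$$u_t^\ell\in\operatorname{cl}(G^{<\ell},\sigma_i^{<\ell},Z_{i,t})\qquad\text{whenever }t>t_i-R+R_{\ell-1}.$$

For $\ell=1$ this holds because no position in $(t_i-R,t_i]$ is marked. Assume it for $\ell$, and let $t>t_i-R+R_\ell$. The hypothesis covers the whole window at $t$, so the write at $t$ lies in the displayed field. Up to sign, $S_t^\ell-\sigma_i^\ell$ is the sum of the writes at the positions in $(t,t_i]$ or $(t_i,t]$. All these positions exceed $t_i-R+R_\ell$. Therefore

$$S_t^\ell-\sigma_i^\ell\in\operatorname{cl}(G^{<\ell},\sigma_i^{<\ell},Z_{i,t}).\tag{4}$$

Applying $O_t^\ell$ proves the claim for $\ell+1$. In particular, Eq. 4 holds for all $t\ge t_i$, and $f\in\operatorname{cl}(G,\sigma_i,z_{>i})$.

**Step 2: The state determines $h_{t_i}$.** Let $X=z_{\le i}$ and $Y=z_{>i}$. Call a set $C$ *separating* if $d(X\mid C,Y)=d(X\mid C)$. By additivity this condition is symmetric in $X$ and $Y$, and the empty set satisfies it. If $C$ is separating and $e\in\operatorname{cl}(C,Y)$, then

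$$d(X\mid C)\ge d(X\mid C,e)\ge d(X\mid C,e,Y)=d(X\mid C,Y)=d(X\mid C).\tag{5}$$

So $C\cup\{e\}$ is separating. By symmetry the same holds for $e\in\operatorname{cl}(C,X)$.

Eq. 4 at cut $0$ gives $\sigma_i^\ell\in\operatorname{cl}(G^{<\ell},X)$. At cut $i$ it gives $G^\ell\in\operatorname{cl}(G^{<\ell},\sigma_i^{\le\ell},Y)$. Adjoining $\sigma_i^1,G^1,\sigma_i^2,G^2,\dots$ in this order shows that $C=(G,\sigma_i)$ is separating.

Let $e=h_{t_i}\in k[X]$. Unrolling Eq. 2 gives $f=Pe+Q$ with $P,Q\in k[Y]$ and $P=c\,x_L\prod_{t>t_i}a(x_t)\ne0$. By Step 1, $e\in\operatorname{cl}(C,Y)$, so $d(X\mid C,e)=d(X\mid C)$ by Eq. 5. Since $e\in k[X]$, we also have $d(X\mid C)=d(e\mid C)+d(X\mid C,e)$. Hence $d(e\mid C)=0$, that is,

$$h_{t_i}\in\operatorname{cl}(G,\sigma_i).\tag{6}$$

**Step 3: Each marked token is stored.** For $1\le i\le n$, apply Lemma 3 over the ground field $k(G)$. Take $z=z_i$, $h=h_{t_{i-1}}$, $h'=h_{t_i}$, $s=\sigma_{i-1}$ and $s'=\sigma_i$, with coordinates ordered by layer. Conditions 1 and 2 follow from Eqs. 4 and 6.

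For condition 3, the $R$ tokens after $z_i$ are unmarked. So $h'=\lambda\,(a(z_i)h+bz_i^2)+\mu$ with $\lambda\in k^\times$ and $\mu\in k$. The polynomial $\dot a(z_i)h+2bz_i$ is nonzero, since it reduces to $2bz_i$ when all earlier inputs are zero. Lemma 3 now gives

$$\eta_i+\zeta_i\le1,\qquad\text{where }\eta_i=d(z_i\mid G,\sigma_{i-1})\text{ and }\zeta_i=d(z_i\mid G,\sigma_i).$$

**Step 4: Counting.** By Eq. 3, $\operatorname{cl}(G,\sigma_{i-1},z_i)=\operatorname{cl}(G,\sigma_i,z_i)$. Hence

$$d(\sigma_i\mid G)-d(\sigma_{i-1}\mid G)=\eta_i-\zeta_i\ge2\eta_i-1 .$$

Let $g=d(G\mid\varnothing)\le M'$. Since $\sigma_{i-1}\in\operatorname{cl}(G,z_{<i})$,

$$\sum_{i=1}^n\eta_i\ \ge\ \sum_{i=1}^nd(z_i\mid G,z_{<i})\ =\ d(z_1,\dots,z_n\mid G)\ \ge\ n-g .$$

Therefore $d(\sigma_n\mid G)\ge n-2g$. No position after $t_n$ is marked, so Eq. 4 at cut $n$ and induction on $\ell$ give $G\in\operatorname{cl}(\sigma_n)$. We conclude that

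$$M\ \ge\ d(\sigma_n\mid\varnothing)\ =\ g+d(\sigma_n\mid G)\ \ge\ n-g\ \ge\ n-M'.\qquad∎$$

**Proof of Lemma 1.** A linear transformer is a causal additive network with $R=0$ and $M=KN^2$. So Thm. 2 gives $KN^2\ge L-1$.

The second bound is the degree argument of Cohen-Karlik et al. The two maps in Eq. 1 multiply the degree by at most $3$ and $2$, so the output has degree at most $6^K$. In

$$f=bc\,x_L\sum_{j=1}^Lx_j^2\prod_{t>j}a(x_t),$$

the term $j=1$ has degree $3+(L-1)\deg a\ge L+2$, and the other terms have smaller degree. ∎

**Proof of Lemma 2.** Let $r=\lfloor(N-6)/5\rfloor$, so $r\ge N/15$. We divide the hidden vector into six scalar registers $\mathbf 1,x,\alpha,\beta,\rho_1,\rho_2$ and five registers in $\mathbb R^r$, called *key*, *query*, *selector*, *value* and *read*.

The PE can load any position-dependent constants into a cleared register, and it sets $\mathbf 1=1$. One feed-forward map can add up to $N$ products of two linear forms to the registers. Since $\mathbf 1$ is available, this includes copying and clearing registers. Unused sublayers have zero weights.

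**Step 1: Initialization.** By Horner's rule, $O(1+\deg a)$ layers set $(\alpha,\beta)=(a(x_t),bx_t^2)$ at each position. This pair represents the map $h\mapsto\alpha h+\beta$.

**Step 2: Moving $r^2$ numbers in $O(1)$ layers.** Take at most $r^2$ disjoint pairs of positions $s<t$. Each sender $s$ is to pass a linear form $\xi_s$ of its scalar registers to its receiver $t$. Assign each pair its own cell $(i,j)\in\{1,\dots,r\}^2$. Load key $e_i$ at the sender, query $e_i$ at the receiver, and selector $e_j$ at both. All other keys, queries and selectors are zero.

Set value $=\xi\cdot$ selector, and apply attention with its output directed to the read register. A receiver with cell $(i,j)$ obtains $\sum\xi_{s'}e_{j'}$, summed over the earlier senders $s'$ with cells of the form $(i,j')$. Its inner product with the selector is $\xi_s$. At every position that is not a receiver, this inner product is zero. Store it in a scalar register and clear the vector registers.

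**Step 3: Merging.** Send $\alpha_s-1$ to $\rho_1$ and $\beta_s$ to $\rho_2$. Update $(\alpha,\beta)\leftarrow(\alpha+\alpha\rho_1,\ \beta+\alpha\rho_2)$ at all positions, and clear $\rho_1,\rho_2$. Each receiver now holds the sender's map followed by its own, and all other positions are unchanged.

Start with $n=L$ active positions. In each round, pair consecutive active positions, merge them in batches of $r^2$, and deactivate the senders. There are $\lceil\log_2n\rceil$ rounds and $n-1$ merges, so at most $n/r^2+\lceil\log_2n\rceil$ batches. At the end, position $L$ holds $\beta=h_L$, and one more layer forms $c\,x_Lh_L$. This proves the first bound.

**Step 4: Convolutions.** After Step 1, copy $a(x_t)$ and $bx_t^2$ to two idle vector coordinates. A convolution writes $\alpha-\mathbf 1$ and $\beta$ from position $t-1$ into $\rho_1$ and $\rho_2$, with zeros at $t=1$. Then set

$$(\alpha,\beta)\leftarrow\big(a(x_t)(1+\rho_1),\ a(x_t)\rho_2+bx_t^2\big),$$

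and clear $\rho_1,\rho_2$. After $q-1$ repetitions, position $t$ holds the composition of the last $\min(q,t)$ maps. Clear the copies, and run Step 3 on the $\lceil L/q\rceil$ positions $L,L-q,L-2q,\dots$. The depth is $O(\deg a+q+L/(qr^2)+\log L)$. Take $q=\lceil\sqrt L/N\rceil$. ∎

**Proof of Corollary 1.** Lemma 2 gives the upper bound. For the lower bound, $M=KN^2$ and $R+1\le Kw$. Thm. 2 gives $L\le(M+1)(R+1)\le2wK^2N^2$. Convolutions do not raise the degree, so also $K\ge\log_6(L+2)$. ∎

**Proof of Proposition 1.** Apply Lemma 4 to the transformer. Every attention weight lies in $k_0$. For each preactivation $v$, the value $\phi(v)$ is a multiple of $v$ by an element of $k_0$. For SiLU the factor is $1/(1+e^{-v})$. For ReLU it is $0$ or $1$, because $\phi(v)(\phi(v)-v)=0$ in the field $\mathbb F$.

So attention is $k_0$-linear, and each feed-forward map has degree at most two over $k_0$. The output therefore lies in $k_0[x]$ and has degree at most $2^K$. By Lemma 4(b), its expression as a polynomial over $k_0$ is unique, so it is the given real polynomial. ∎

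### A.2 Approximation

**Proof of Theorem 3.** Let $J$ be the position of the last zero, with $J=0$ if there is none. The label is $L-J$, so we regard the answer of the network as a guess $\hat J$.

**Upper bound.** Let $\xi_1,\xi_2,\dots$ be independent uniform bits, and let $s_t$ be the total state after reading $\xi_1,\dots,\xi_t$. Let $P_t$ be the law of $\hat J$ on the input $(\xi_1,\dots,\xi_t,1,\dots,1)$, and let $Q_j$ be the law of $\hat J$ given $J=j$. Then $P_0=Q_0$ and $P_t=\frac12(Q_t+P_{t-1})$. So we may define, in total variation distance,

$$\varepsilon_t=\mathrm{TV}(P_t,Q_t)=\mathrm{TV}(P_t,P_{t-1}),\qquad\varepsilon_0=0.$$

Given $\xi_t$, the map $s_{t-1}\mapsto s_t$ is injective, because the writes can be subtracted layer by layer. Hence $H(s_t\mid\xi_t)=H(s_{t-1})$, where $H$ is entropy in nats. For $t<L$, the guess on $(\xi_1,\dots,\xi_t,1,\dots,1)$ is a function of $s_t$. Data processing and Pinsker's inequality give

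$$H(s_t)-H(s_{t-1})=I(\xi_t;s_t)\ \ge\ \tfrac12\mathrm{KL}(Q_t\|P_t)+\tfrac12\mathrm{KL}(P_{t-1}\|P_t)\ \ge\ 2\varepsilon_t^2 .$$

Each coordinate of $s_{L-1}$ takes at most $2^pL$ values. Summing over $t$ and applying Cauchy–Schwarz,

$$\Sigma:=\sum_{t=1}^{L-1}\varepsilon_t\le\sqrt{LM\ln(2^pL)/2}.$$

For $0\le j<L$ we have

$$Q_j(j)\ \le\ \varepsilon_j+P_j(j)\ \le\ \varepsilon_j+P_0(j)+\sum_{t=1}^{L-1}\big(P_t(j)-P_{t-1}(j)\big)_+ .$$

Summing over these $j$ gives at most $1+2\Sigma$. Adding $Q_L(L)\le1$ yields $(L+1)\,\mathrm{acc}\le2+2\Sigma$, which implies the stated bound.

**Lower bound.** Divide the positions into at most $M$ consecutive blocks of length at most $q=\lceil L/M\rceil\le2L/M$. One layer with one-bit writes counts the zeros in each block. If all counts vanish, guess $J=0$. Otherwise take the last block with a nonzero count $\kappa$, and guess its position number $2\kappa-1$.

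If $J$ is position number $2m+1$ of its block, then $\kappa-1$ is binomial with parameters $2m$ and $1/2$. The guess is then correct with probability

$$\binom{2m}{m}4^{-m}\ge\frac1{\sqrt{4m+2}}\ge\frac1{\sqrt{2q}}.$$

At least half of all positions have an odd number within their block, and $J=0$ is always guessed correctly. So $\mathrm{acc}\ge1/(2\sqrt{2q})\ge\frac14\sqrt{M/L}$. ∎

## B Limitations

Like the theorem they strengthen, Thms. 1 and 2 concern exact representation of the polynomial S6 variant. We do not treat the original softplus discretization. The lower bounds carry over to wider S6 layers, which contain Eq. 2 as a special case. The matching constructions are for one channel with scalar state, and they use gated feed-forward maps and a PE in every layer.

Some restriction on the token-wise maps is necessary in Thm. 2. If logarithms are allowed and $a>0$, put $\tau_t=\sum_{s\le t}\log a(x_s)$. Then $h_L=e^{\tau_L}\sum_t b\,x_t^2e^{-\tau_t}$ needs only two state coordinates. This is the familiar parallel form of gated linear attention (Yang et al., 2024). Since logarithms can be approximated, Thm. 2 gives no bound on approximation at unlimited precision.

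Thm. 3 allows arbitrary maps and errors, but it assumes fixed-point sums, causal layers, and no decay or convolution. None of our results concerns training or generalization.
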